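# Planning under Risk and Constrained Knightian Uncertainty: A Dichotomy for Set-Valued Bellman Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process with set-valued transitions, the worst-case expectation in Bellman's equation is an average of maxima. We ask whether this form survives, exactly and with the help of auxiliary states, when nature must also obey linear constraints. In this paper we: (1) show that it survives with polynomial size, for arbitrary real masses and right-hand sides, when the coefficient vectors come from a fixed finite set that is algebraic up to an affine change of coordinates; (2) show that every other finite set requires size $2^{N^{1/7}}$ on some transitions with at most $N$ options, for all large $N$, even if the auxiliary states have actions, costs and cycles; and (3) show that $d$ constraints with integer coefficients bounded by $\Delta$ need size at most $N^{O(d)}\Delta^d$, where neither the exponent of $\Delta$ nor the order of the exponent of $N$ can be lowered.

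## 1 Introduction

An action may have effects that are partly random and partly unknown. Trevizan *et al.* [2007] model such actions by *Markov decision processes with set-valued transitions (MDPSTs)*: chance draws a set of states, and nature picks a member of it. Their main theorem replaces the linear program in the minimax Bellman equation by an average of maxima. It requires nature's picks in different sets to be unrelated, so it does not cover a known mean or a budget shared by the picks.

We determine for which linear constraints the theorem can be recovered by adding auxiliary states. Fix a finite set $\Lambda$ of coefficient vectors. If $\Lambda$ is algebraic up to an affine change of coordinates, an exact equation of polynomial size always exists. If it is not, the worst-case size is at least $2^{N^{1/7}}$ for $N$ options. For example, one constraint with coefficients in $\{0,1,\sqrt2\}$ is on the polynomial side, and one with coefficients in $\{0,\log 2,\log 3\}$ is not.

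Several extensions of the theorem are known. Its identity belongs to the theory of belief functions [Dempster, 1967], and it extends to 2-monotone capacities if masses may be negative [Chateauneuf and Jaffray, 1989]. The resulting expression, however, no longer describes an MDPST. Chatterjee *et al.* [2024] turn any polytope of distributions into part of a stochastic game by listing its vertices; Asadi *et al.* [2026] point out that this can be exponential even for interval constraints. Other recent work solves these models directly. Zhong and Ye [2026] give strongly polynomial algorithms for several families at fixed discount, and Suilen and Pérez [2026] give a polynomial algorithm for rational polytopes at any discount. Our results concern the size of the equation, not the time needed to solve it.

The closest work on size comes from circuit complexity. Our acyclic equations are, up to normalization, the monotone networks of Hertrich and Loho [2024] and the tropical circuits with scalar gates of Hertrich and Stargalla [2026]. Lower bounds in this line, which goes back to Jerrum and Snir [1982], concern acyclic circuits with one optimizing player. Ours allow cycles and two players. We know of no earlier classification by the arithmetic nature of the coefficients.

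Section 2 fixes notation, Section 3 introduces constrained transitions, and Section 4 explains how auxiliary states may replace them. Section 5 derives the simplified Bellman equation, and Section 6 proves the lower bounds. Section 7 combines these into the dichotomy, and Section 8 concludes.

## 2 Background

### 2.1 Imprecise and set-valued transitions

A *Markov decision process with imprecise probabilities (MDPIP)* has a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$, real costs $C(s,a)$ and a discount factor $0<\gamma<1$. Each pair $(s,a)$ has a *credal set* $\mathcal K_s(a)$, a nonempty compact convex set of distributions on $\mathcal S$. Write $\overline E_{\mathcal K}(V)=\max_{P\in\mathcal K}P\cdot V$. The minimax cost is the unique solution of [Satia and Lave, 1973]

$$V^*(s)=\min_{a\in\mathcal A(s)}\{C(s,a)+\gamma\,\overline E_{\mathcal K_s(a)}(V^*)\}.\tag{1}$$

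In an MDPST, each pair $(s,a)$ has *reachable sets* $k\subseteq\mathcal S$ with positive masses $m(k|s,a)$ that sum to one. Its credal set contains the distributions obtained by dividing each mass among the members of its set.¹ Theorem 2 of Trevizan *et al.* [2007] states that (1) then becomes

$$V^*(s)=\min_{a\in\mathcal A(s)}\Big\{C(s,a)+\gamma\sum_k m(k|s,a)\max_{s'\in k}V^*(s')\Big\}.\tag{2}$$

¹ The inequalities (3)–(4) printed in that paper can define a larger set, for which (2) fails. Take reachable sets $\{1,2\},\{2,3\},\{4,5\},\{5,6\}$ of mass $1/4$. The inequalities admit the uniform distribution on $\{2,4,5,6\}$, although no division of the masses gives $\{4,5,6\}$ more than $1/2$.

### 2.2 Algebraic integers

Let $\mathbb K\subset\mathbb R$ be a number field of degree $f$, with ring of integers $\mathcal O$. The *house* of $z\in\mathcal O$ is its largest modulus under the $f$ embeddings of $\mathbb K$ in $\mathbb C$. The embeddings make $\mathcal O$ a lattice in an $f$-dimensional real space, which we norm by the largest modulus. We use two standard facts.

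**A1** A ball of radius $r$ contains at most $(2r+1)^f$ elements of $\mathcal O$. Indeed, a nonzero element has field norm at least one in absolute value, so distinct elements are at distance at least one. Comparing volumes gives the bound.

**A2** Some $\eta\in\mathcal O$ satisfies $\eta\ge2$ and has modulus at most $1/2$ under every embedding other than the identity. For $f=1$ take $\eta=2$. For $f>1$, Minkowski's convex body theorem gives a nonzero element with the second property. Its field norm forces $|\eta|\ge2$, and we choose its sign.

## 3 Set-valued transitions with linear constraints

We now let nature's picks interact. A *constrained transition* is given by:

**CT1** disjoint nonempty finite sets $k_1,\dots,k_J$ of *options*, called *blocks*, with real masses $m_j>0$;

**CT2** for each option $o$, an *outcome* $\sigma(o)\in\mathcal S\cup\{\bot\}$ and a *load* $\lambda(o)\in\mathbb R^d$;

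**CT3** a *target* $b\in\mathbb R^d$.

Nature chooses a point of

$$X(m,b)=\Big\{x\ge0:\ \sum_{o\in k_j}x_o=m_j\text{ for all }j,\quad\sum_o x_o\lambda(o)=b\Big\},$$

and state $s$ receives probability $\sum_{\sigma(o)=s}x_o$. Options with outcome $\bot$ act as slack variables. We require that $X(m,b)$ be nonempty and that each of its points give a probability distribution. These distributions form the credal set $\mathcal K$ of the transition. We write $N=\sum_j|k_j|$ for the number of options and assume $N\ge2$.

The transitions of an MDPST are the case in which all loads are equal and no outcome is $\bot$. The intervals $l_s\le P(s)\le u_s$ of Givan *et al.* [2000] need only the loads 0 and 1. For each $s$, use a block of mass $l_s$ with one option (outcome $s$, load 0), and a block of mass $u_s-l_s$ with two options (outcome $s$, load 1; outcome $\bot$, load 0). Omit blocks of mass zero, and take $b=1-\sum_s l_s$.

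**Example 1** *A robot on a planar grid has a nominal distribution over its next cell. Nature may move probability between cells within a fixed distance of each other, at total Euclidean transport cost at most $b>0$. Each cell of positive probability is a block, its options are the possible destinations, and their loads are the distances. One more block, of mass $b$, has two options with outcome $\bot$ and loads 0 and 1. The loads come from a fixed set of square roots of integers.*

## 4 Constrained transitions, MDPSTs and expansions

A credal set is determined by its upper expectation. Hence a single average of maxima describes only the credal sets of MDPSTs, and any extension of (2) with nonnegative masses needs intermediate quantities.

Consider a finite set $U$ of *auxiliary states* with a root $u_0$. Each has finitely many actions, with costs and with mass assignments on nonempty subsets of $U\cup\mathcal S$. The states of $\mathcal S$ are terminal. Fix a discount $0<\rho\le1$. If $\rho=1$, assume that $\mathcal S$ is reached with probability one under all stationary choices of actions and of members of reachable sets. For each $V\in\mathbb R^{\mathcal S}$, the system

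$$y(u)=\min_a\Big\{C(u,a)+\rho\sum_k m(k|u,a)\max_{v\in k}y(v)\Big\}\quad(u\in U),\qquad y=V\text{ on }\mathcal S,\tag{3}$$

describes a discounted or stopping game, so it has a unique solution [Shapley, 1953; Condon, 1992].

**Definition 1** *Such a system is an **expansion** of $\mathcal K$ if there are constants $\alpha\in\mathbb R$ and $\kappa>0$ such that $y(u_0)=\alpha+\kappa\overline E_{\mathcal K}(V)$ for all $V$. Its **size** is $\sum_{u,a}\sum_k|k|$. It is **plain** if it is acyclic, has one action of cost zero per state, and has $\rho=\kappa=1$ and $\alpha=0$.*

Our upper bound produces plain expansions, and our lower bounds apply to all expansions.

**Proposition 1** *Suppose each $\mathcal K_s(a)$ has a plain expansion with root $u_{s,a}$. Then (1) is equivalent to*

$$V^*(s)=\min_{a\in\mathcal A(s)}\{C(s,a)+\gamma V^*(u_{s,a})\},\qquad V^*(u)=\sum_k m(k|u)\max_{v\in k}V^*(v).\tag{4}$$

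*Moreover, $V^*$ is the restriction to $\mathcal S$ of the minimax cost of an MDPST whose size is polynomial in the total size of the expansions.*

**Proof** The equations on the right force $V^*(u_{s,a})=\overline E_{\mathcal K_s(a)}(V^*)$, which proves the equivalence. Next, insert deterministic states so that every path from a root to $\mathcal S$ has the same length $D$. Multiply the value of each auxiliary state at distance $i$ from $\mathcal S$ by $\gamma^{i/(D+1)}$. This turns (4) into (2) with discount $\gamma^{1/(D+1)}$. □

## 5 A simplified Bellman equation for algebraic loads

The idea is to let nature allocate the masses in pieces of decreasing size, remembering only the load still owed. If the sizes are powers of the number $\eta$ of A2, this remainder takes few values.

Three ingredients are borrowed. Working scale by scale follows algorithms for combinatorial $n$-fold integer programs [Knop *et al.*, 2017; Jansen *et al.*, 2024]. Replacing the data by small vectors with compatible signs follows Frank and Tardos [1987]. The boundedness of carries in a Pisot base is classical [Frougny, 1992].

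**Theorem 2** *For each number field $\mathbb K\subset\mathbb R$, of degree $f$, there is a constant $c$ with the following property. Let $d,\Delta\ge1$, and suppose all load coordinates of a constrained transition lie in $\mathcal O$ and have house at most $\Delta$. Then, for any real masses and target, its credal set has a plain expansion of size at most $N^{cd}\Delta^{df}$.*

**Proof** Put $V(\bot)=0$. Let $h(m,\beta)$ be the maximum of $\sum_o x_oV(\sigma(o))$ over $X(m,\beta)$, where masses may now vanish. We first compute $h(m,b)$ by an acyclic circuit of maxima and positive linear combinations, whose inputs are the $V(s)$ and the constant 0. Terms that refer to an empty polytope are omitted throughout.

A vertex of $X(m,\beta)$ is determined by its support, and the constraint columns on that support are linearly independent. If $\Delta\ge2^N$, listing the at most $2^N$ vertices gives a small enough circuit. So assume $\log_2\Delta<N$.

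*Step 1: small algebraic data.* Let $q=J+d$ and $w=(m,b)$, and write the equations of $X(m,b)$ as $Ex=w$. Consider all nonsingular $q\times q$ matrices $G$ whose columns are columns of $E$ or unit vectors. Let $\mathcal Z$ consist of the rows of the matrices $\pm\operatorname{adj}G$. Their entries lie in $\mathcal O$ and have house at most $(q\Delta)^q$. Define

$$\mathcal C=\{w':\ z\cdot w'\ge0\text{ for all }z\in\mathcal Z\text{ with }z\cdot w\ge0\}.$$

This polyhedral cone contains $w$. It is pointed, because $\mathcal Z$ contains all signed unit vectors. By Carathéodory's theorem, $w=\sum_i\alpha_iw^i$ with at most $q$ terms, $\alpha_i>0$, and each $w^i$ on an extreme ray.

An extreme ray satisfies $q-1$ independent equations $z\cdot w'=0$ with $z\in\mathcal Z$. By Cramer's rule we may take $w^i\in\mathcal O^q$, with all houses at most $2^L$ for a positive integer $L=O(q^2\log(q\Delta))$. We claim that

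$$h(w)=\sum_i\alpha_ih(w^i).\tag{5}$$

Let $x$ be an optimal vertex for $w$. Complete the columns on its support by unit vectors to a nonsingular matrix $G$. Then $G^{-1}w$ is nonnegative and vanishes in the added positions. Since $w^i\in\mathcal C$, the same holds for $G^{-1}w^i$. This gives points $x^i\in X(w^i)$ with $x=\sum_i\alpha_ix^i$, proving "$\le$". Combining optimal points for the $w^i$ proves "$\ge$".

By (5), at the cost of a factor $q$ in size, we may assume that $(m,b)\in\mathcal O^q$ with houses at most $2^L$.

*Step 2: allocating pieces.* If $0<\epsilon\le m_j/|k_j|$, every feasible point gives at least $\epsilon$ to some option of $k_j$. Hence

$$h(m,\beta)=\max_{o\in k_j}\big\{\epsilon V(\sigma(o))+h(m-\epsilon e_j,\ \beta-\epsilon\lambda(o))\big\}.\tag{6}$$

Starting from $(m,b)$, run phases $t=L,L-1,\dots,-L$. In phase $t$, take the blocks in order and apply (6) with $\epsilon=\eta^t$ as long as it is permitted. The sequence of mass vectors does not depend on the options chosen. Throughout phase $t$ we have $m_j<\eta^{t+1}|k_j|$. Thus the phase has at most $\eta|k_j|$ steps for block $j$, and at most $\eta N$ steps in all.

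During phase $t$ the remaining load is

$$\beta=b-\eta^tz,\qquad z=\sum_{t'\ge t}\eta^{t'-t}z_{t'}\in\mathcal O^d,$$

where each $z_{t'}$ is a sum of at most $\eta N$ loads. By A2, each coordinate of $z$ has modulus at most $2\eta N\Delta$ under every non-identity embedding. If $X(m,\beta)$ is nonempty, then $\|\beta\|_\infty\le\eta^{t+1}N\Delta$, so $\|z-\eta^{-t}b\|_\infty\le\eta N\Delta$. By A1, the number of feasible values of $\beta$ at each step is at most

$$\Gamma=(12\eta N\Delta+1)^{df}.$$

*Step 3: finishing exactly.* After the last phase, multiply $(m,\beta)$ by $\eta^L$; this multiplies $h$ by $\eta^L$. The new data lie in $\mathcal O$. Under the identity embedding, $m_j<|k_j|$ and every feasible $\beta$ has $\|\beta\|_\infty\le N\Delta$. Under any other embedding, the initial data contribute at most $2^{-L}2^L=1$. The allocated pieces contribute at most $2\eta|k_j|$ to $m_j$ and at most $2\eta N\Delta$ to each coordinate of $\beta$. So $m_j$ has house at most $3\eta|k_j|$, and the coordinates of $\beta$ have house at most $3\eta N\Delta$.

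Call a block *active* if its mass is positive. With $J'$ active blocks, a vertex has at most $J'+d$ positive coordinates. It therefore splits at most $d$ blocks among several options. If $J'>d$ and $I$ denotes the first $d+1$ active blocks, it follows that

$$h(m,\beta)=\max_{j\in I,\ o\in k_j}\big\{m_jV(\sigma(o))+h(m-m_je_j,\ \beta-m_j\lambda(o))\big\}.\tag{7}$$

Apply (7) until at most $d$ blocks are active. The coordinates of $\beta$ keep house at most $6\eta N\Delta$, so $\beta$ takes at most $\Gamma$ values. After $i$ applications, the removed blocks are $i$ of the first $i+d$ initially active ones. Hence at most $(N+1)^{d+1}$ active sets occur.

When at most $d$ blocks are active, take the maximum over the vertices. Each has at most $2d$ positive coordinates. So for each $\beta$ there are at most $(N+1)^{2d}$ vertices over all these active sets.

The circuit has

$$O\Big(q\,\Gamma\,\big(L\eta N^2+(N+1)^{d+2}+d(N+1)^{2d}\big)\Big)$$

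arcs. Since $q\le N+d$ and $\log_2\Delta<N$, this is at most $N^{cd}\Delta^{df}$ for a suitable $c$.

*Step 4: normalization.* Delete the gates that do not feed the output. Each remaining gate $u$ computes $\max_{p\in P_u}p\cdot V$ for a nonempty polytope $P_u\subset\mathbb R_{\ge0}^{\mathcal S}$, and the output polytope is $\mathcal K$. Maxima correspond to convex hulls, and sums to Minkowski sums. By induction from the output, a translate of a positive multiple of $P_u$ lies in $\mathcal K$. Hence all points of $P_u$ have the same coordinate sum $\nu_u$.

Delete the gates with $\nu_u=0$, which are identically zero, and divide every other gate by $\nu_u$. A maximum remains a maximum, since its inputs have the same $\nu$ as the gate. It becomes a state with one reachable set. A positive combination becomes a convex combination, that is, a state with singleton reachable sets. The output has $\nu=1$, so this is a plain expansion. □

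For $\mathbb K=\mathbb Q$ the bound is $N^{O(d)}\Delta^d$, with an absolute constant in the exponent. In no case does it depend on the masses, the target or the discount factor.

## 6 Lower bounds

### 6.1 A covering principle

Our hard instances have no slack options. Fix a finite set $\Lambda_0\subset\mathbb R^d$, positive masses $m_1,\dots,m_J$ with sum one, and a target $b$. Let $\mathcal S=\{1,\dots,J\}\times\Lambda_0$ and $k_j=\{j\}\times\Lambda_0$. The option $(j,\lambda)$ is its own outcome and has load $\lambda$. For $\mu\in\mathbb R^J$ and $\omega\in\Lambda_0^J$, put

$$\langle\mu,\omega\rangle=\sum_j\mu_j\omega_j,\qquad\Omega=\{\omega:\langle m,\omega\rangle=b\},\qquad\Omega(\mu,\beta)=\{\omega\in\Omega:\langle\mu,\omega\rangle=\beta\}.$$

Thus $\Omega$ lists the feasible ways of giving each block's whole mass to one option.

**Definition 2** *A **slope** is a real function $c$ on a set $\mathcal T\subseteq\mathbb R^J$ such that:*

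1. *$m\in\mathcal T$ with $c(m)\ne0$, and every unit vector $e_j$ is in $\mathcal T$ with $c(e_j)=0$;*
2. *if $\mu\in\mathcal T$ and $t>0$, then $t\mu\in\mathcal T$ and $c(t\mu)=tc(\mu)$;*
3. *$c(\mu+\mu')=c(\mu)+c(\mu')$ whenever $\mu$, $\mu'$ and $\mu+\mu'$ all lie in $\mathcal T$.*

The next result says that, on the way from the root to the terminal states, every $\omega\in\Omega$ must pass a point where the slope is undefined.

**Proposition 3** *Fix a slope. If the credal set $\mathcal K$ above has an expansion of size $Z$, then $\Omega$ is a union of at most $Z$ sets $\Omega(\mu,\beta)$ with $\mu\notin\mathcal T$.*

**Proof** Number the reachable sets of each pair $(u,a)$ as $k^1,k^2,\dots$. Introduce a *tail* $(u,a,i)$ for each of them, with value

$$\sum_{i'\ge i}m(k^{i'}|u,a)\max_{v\in k^{i'}}y(v).$$

There are at most $Z$ tails. By a *node* we mean a state or a tail.

A *profile* $\pi$ chooses an action $\pi(u)$ at each $u$ and a member $\pi(u,a,i)$ of each reachable set. Substituting these choices in (3) gives a nonsingular linear system. Its solution at a node $v$ is an affine function $y_v^\pi(V)$. The gradients $H_v^\pi$ are nonnegative, equal $e_s$ at $s\in\mathcal S$, and satisfy

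$$H_u^\pi=\rho H^\pi_{(u,\pi(u),1)},\qquad H^\pi_{(u,a,i)}=m(k^i|u,a)\,H^\pi_{\pi(u,a,i)}+H^\pi_{(u,a,i+1)}.\tag{8}$$

The last term is absent for the final tail.

Let $Y_\pi$ be the set of $V$ for which all choices of $\pi$ attain the minima and maxima evaluated at $y^\pi(V)$. These finitely many sets are closed and cover $\mathbb R^{\mathcal S}$. On $Y_\pi$, the vector $y^\pi(V)$ is the solution of (3).

Let $\mathcal L$ be the space of functions $V(j,\lambda)=\alpha_j+\phi\cdot\lambda$, with $\alpha_j\in\mathbb R$ and $\phi\in\mathbb R^d$. Choose $V^0\in\mathcal L$ so that any two functions $y_v^\pi$, $y_v^{\pi'}$ that agree at $V^0$ agree on all of $\mathcal L$. This excludes only finitely many proper affine subspaces of $\mathcal L$.

Call $\pi$ *admissible* if $V^0\in Y_\pi$. All admissible profiles give the same values at $V^0$, and hence on $\mathcal L$. Therefore

$$\mu_j^v=\sum_\lambda H_v^\pi(j,\lambda),\qquad\beta^v=\sum_{j,\lambda}H_v^\pi(j,\lambda)\,\lambda$$

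do not depend on the admissible profile $\pi$.

Fix $\omega\in\Omega$, and let $P^\omega\in\mathcal K$ put mass $m_j$ on $(j,\omega_j)$. Consider the vectors $V=V^0+W$ with $W(j,\omega_j)>W(j,\lambda)$ for all $j$ and all $\lambda\ne\omega_j$. Since $P\cdot V^0$ is constant on $\mathcal K$, they satisfy $\overline E_{\mathcal K}(V)=P^\omega\cdot V$. Those sufficiently close to $V^0$ form a nonempty open set that meets only admissible sets $Y_\pi$. Finitely many hyperplanes cannot cover this open set. So some admissible $\pi$ has $H_{u_0}^\pi=\kappa P^\omega$.

Call a node *visited* if it is reached from $u_0$ by following the right-hand sides of (8) for this $\pi$. By nonnegativity, the gradient at a visited node $v$ is supported on the states $(j,\omega_j)$. Hence $\omega\in\Omega(\mu^v,\beta^v)$.

Suppose that every visited tail has $\mu^v\in\mathcal T$. Then so does every visited node, by (8) and Definition 2. The numbers $c(\mu^v)$ satisfy the linear recursion (8) on the visited nodes and vanish at terminal states. Since the system is discounted or stopping, they all vanish. But $\mu^{u_0}=\kappa m$ and $c(m)\ne0$, a contradiction. So $\omega\in\Omega(\mu^v,\beta^v)$ for some tail $v$ with $\mu^v\notin\mathcal T$. □

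### 6.2 Transcendental loads

We arrange the masses in a grid, multiplying by 2 in one direction and by the modulus of a load coordinate in the other. A vector $\mu$ that nearly respects both relations will have a slope. Any other $\mu$ will give small sets $\Omega(\mu,\beta)$. The greedy search for numbers with distinct subset sums is adapted from inverse Littlewood–Offord theory [Tao and Vu, 2009].

**Theorem 4** *Let $d\ge1$, $r\ge2$ and $\theta\in\mathbb R^d$. Suppose that $1,\theta_1,\dots,\theta_1^{3r}$ are linearly independent over $\mathbb Q$. There is a constrained transition with loads in $\Lambda_0=\{0,e_1,\dots,e_d,\theta\}$ and $O(r^6\log^3r)$ options, all of whose expansions have size at least $2^{r-1}$. The implied constant depends only on $d$.*

**Proof** *The instance.* Put $\tau=|\theta_1|$. Choose an integer $n_0=O(r^2\log r)$ with

$$2^{n_0}>(2n_0+1)^{3r^2}.\tag{9}$$

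The blocks come in classes of $R$ blocks each. For $0\le n<n_0$ and $0\le t\le3r$, there is a *main class* $(n,t)$ whose blocks have mass $\nu2^n\tau^t$. For each $i\ge2$ with $\theta_i\ne0$, there is also a *side class* $(n,t,i)$ whose blocks have mass $\nu2^n\tau^t|\theta_i|$. The factor $\nu$ makes the total mass one. The number of classes is $Q=O(r^3\log r)$, and $Q\ge r$.

Put $p=(d+2)^{-(d+2)}$. Choose an integer $g=O(Q\log Q)$ so that, with $R=3(d+2)g+1$,

$$gp\ge2r,\qquad\exp(-gp/8)\le2^{-r}(R+1)^{-(d+2)Q}.\tag{10}$$

There are $(d+2)QR=O(r^6\log^3r)$ options.

Let $b$ be a most frequent value of $\langle m,\omega\rangle$. This value depends only on how many blocks of each class receive each load. Hence

$$|\Omega|\ge|\Lambda_0|^J(R+1)^{-(d+2)Q}.\tag{11}$$

*The slope.* Say that $\mu$ *has slope $c$* if, for some set $B$ of fewer than $R/3$ blocks, the numbers $\mu_j-cm_j$ with $j\notin B$ in a main class span a $\mathbb Q$-space of dimension at most $r$.

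Suppose $\mu$, $\mu'$ and $\mu+\mu'$ have slopes $c$, $c'$ and $c''$. Every class $(0,t)$ contains a block outside the three exceptional sets. So the $3r+1$ numbers $(c+c'-c'')\nu\tau^t$ lie in a $\mathbb Q$-space of dimension at most $3r$. The hypothesis on $\theta_1$ forces $c''=c+c'$. Taking $\mu'=0$ and $c'=0$ shows that slopes are unique. The other conditions of Definition 2 are immediate, with $c(m)=1$.

*Moves.* A *move* is a set of at most $d+2$ blocks, together with two assignments of loads to them that have the same $m$-weighted sum. Given $\mu$, its *defect* is the first coordinate of the difference of the two $\mu$-weighted sums; the sign is immaterial. We use three kinds of move.

- **(i)** Two blocks $j,j'$ of one main class receive $(e_1,0)$ or $(0,e_1)$. The defect is $\mu_j-\mu_{j'}$.
- **(ii)** Two blocks $j,j'$ of class $(n,t)$ and a block $j''$ of class $(n+1,t)$ receive $(0,0,e_1)$ or $(e_1,e_1,0)$. The defect is $\mu_{j''}-\mu_j-\mu_{j'}$.
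- **(iii)** Take $j$ in class $(n,t)$, $j_1$ in class $(n,t+1)$, and $j_i$ in each side class $(n,t,i)$. Block $j$ changes from $0$ to $\theta$. Each block $j_i$, including $j_1$, changes from $e_i$ to $0$ if $\theta_i>0$, and from $0$ to $e_i$ if $\theta_i<0$. The defect is $\mu_{j_1}-\tau\mu_j$.

For a list $D$ of reals, let $[D]$ be the set of its combinations with coefficients in $\{-1,0,1\}$.

*Claim. Suppose $|B|<R/3$, $|D|\le r$, and every move that avoids $B$ has its defect in $[D]$. Then $\mu$ has a slope.*

Let $W$ be the $\mathbb Q$-span of $D$. Every class has at least two blocks outside $B$. Choose one in each main class $(n,t)$, and denote its entry of $\mu$ by $x_{n,t}$. By (i), the other entries of that class outside $B$ lie in $x_{n,t}+W$. By (i) and (ii), $x_{n+1,t}-2x_{n,t}\in W$. Therefore

$$x_{n,t}\in2^nx_{0,t}+W.\tag{12}$$

By (iii), all coordinates of the vectors

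$$\xi_n=(x_{n,t+1}-\tau x_{n,t})_{0\le t<3r}$$

lie in $[D]$. The subset sums of $\xi_0,\dots,\xi_{n_0-1}$ thus take at most $(2n_0+1)^{3r^2}$ values. By (9), two of them coincide. So $\sum_n\epsilon_n\xi_n=0$ for some $\epsilon_n\in\{-1,0,1\}$, not all zero.

Put $z_t=\sum_n\epsilon_nx_{n,t}$. Then $z_{t+1}=\tau z_t$, so $z_t=z_0\tau^t$. By (12), $z_t\in Mx_{0,t}+W$, where $M=\sum_n\epsilon_n2^n$ is a nonzero integer. Dividing by $M$ and using (12) again gives

$$x_{n,t}\in(z_0/M)\,2^n\tau^t+W.$$

Hence $\mu$ has slope $z_0/(M\nu)$, and the claim is proved.

*Counting.* Fix a vector $\mu$ without a slope, and draw $\omega$ uniformly from $\Lambda_0^J$. Start with $B$ and $D$ empty. Repeat the following step until $|D|=r$ or $g$ steps have been made:

1. Take the first move, in a fixed order, that avoids $B$ and whose defect is outside $[D]$.
2. Add its blocks to $B$.
3. If $\omega$ agrees on these blocks with either assignment of the move, call the step *successful* and append the defect to $D$.

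A suitable move always exists by the claim, because $|B|\le(d+2)g<R/3$. Each step inspects new blocks, so it succeeds with conditional probability at least $p$. By Chernoff's bound and $gp\ge2r$, the procedure ends with $|D|<r$ with probability at most $\exp(-gp/8)$. By (10) and (11), this happens for at most $2^{-r}|\Omega|$ assignments.

Suppose instead that it ends with $|D|=r$. Switching any subset of the $r$ successful moves to their other assignments changes neither the run nor $\langle m,\omega\rangle$. These elements of $\Omega$ therefore fall into groups of size $2^r$.

No entry of $D$ is a $\{-1,0,1\}$-combination of earlier entries, so $D$ has distinct subset sums. Hence $\langle\mu,\omega\rangle$ is injective on each group. In total, $|\Omega(\mu,\beta)|\le2^{1-r}|\Omega|$ for every $\beta$, and Proposition 3 completes the proof. □

### 6.3 Integer loads

The same principle shows that Theorem 2 has the right form over $\mathbb Q$. The last step of the proof is the antichain argument of Erdős [1945].

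**Theorem 5** *Let $d,R\ge1$ and $T\ge0$ be integers. Put $\Delta=2^T$ and $\ell=d(T+1)+1$. There is a constrained transition with loads in $\{0,\dots,\Delta\}^d$ and $O(\ell^5R\log(\ell R))$ options, all of whose expansions have size at least $\frac12(\Delta\sqrt R)^d$.*

**Proof** Let $\Lambda_0$ consist of $0$ and the vectors $2^te_i$ with $0\le t\le T$ and $1\le i\le d$, so that $|\Lambda_0|=\ell$. Put

$$G=\lceil24\ln(\ell R)\rceil,\qquad g=\ell^3G,\qquad J=3d(T+R)g,\qquad m_j=1/J.$$

Then $J+1\le4\ell^4RG$, which bounds the number $J\ell$ of options. Since $\ell\ge2$ and $G\ge17$, it also gives

$$2\ln(J+1)\le12\ln(\ell R)+2\ln G\le G.$$

Let $b$ be a most frequent value of $\langle m,\omega\rangle$. As in (11), $|\Omega|\ge\ell^J(J+1)^{-\ell}$.

Define $c(\mu)$ to be the value taken by more than $2J/3$ coordinates of $\mu$, when there is one. Any three such sets of coordinates intersect, so $c$ is a slope.

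Fix $\mu$ outside its domain. For $i\le J/3$, pair the $i$th smallest coordinate with the $(i+2J/3)$th smallest. The pairs are disjoint, and each has a positive gap. List them by nondecreasing gap, and cut the list into $d(T+R)$ groups of $g$ pairs. Allot $T+R$ consecutive groups to each $i\in\{1,\dots,d\}$. Label these groups, in order, by $e_i,2e_i,\dots,2^{T-1}e_i$, followed by $R$ copies of $2^Te_i$.

Call $\omega$ *good* if each group contains a pair that carries the load $0$ and the group's label, in either order. The fraction of $\Lambda_0^J$ that is not good is at most

$$J(1-2/\ell^2)^g\le J\exp(-2\ell G)\le(J+1)^{-3\ell}\le(J+1)^{-\ell}(\Delta\sqrt R)^{-d}.$$

So at most a fraction $(\Delta\sqrt R)^{-d}$ of $\Omega$ is not good.

For a good $\omega$, mark the first suitable pair in each group. Swapping loads within marked pairs preserves the marks and membership in $\Omega$. This divides the good elements of $\Omega$ into classes of size $2^{d(T+R)}$.

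Within a class, coordinate $i$ of $\langle\mu,\omega\rangle$ is a constant plus a subset sum of $a_1,\dots,a_{T+R}$. Here $a_n$ is $2^{\min(n-1,T)}$ times the gap of the $n$th marked pair allotted to $i$. The subsets for different $i$ vary independently. Because the gaps are nondecreasing,

$$a_n>a_1+\dots+a_{\min(n-1,T)}.$$

Consider the subsets with a prescribed sum. By this inequality, each is determined by its part in the last $R$ indices, and no such part properly contains another. By Sperner's theorem there are at most $\binom R{\lfloor R/2\rfloor}\le2^R/\sqrt R$ of them.

Thus $\Omega(\mu,\beta)$ contains at most a fraction $(\Delta\sqrt R)^{-d}$ of each class. Adding the elements that are not good gives $|\Omega(\mu,\beta)|\le2(\Delta\sqrt R)^{-d}|\Omega|$, and Proposition 3 applies. □

For fixed $d$ and $R=1$, the number of options is polylogarithmic in $\Delta$. So the exponent of $\Delta$ in $N^{O(d)}\Delta^d$ cannot be lowered. For fixed $d$ and $\Delta$, letting $R$ grow gives size $\Omega((N/\log N)^{d/2})$. So the exponent of $N$ must grow linearly with $d$.

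## 7 The dichotomy

Let $\Lambda\subset\mathbb R^d$ be finite and nonempty. Choose an affine basis among its points, and send it to $0,e_1,\dots,e_{d'}$ by an affine bijection from the affine hull of $\Lambda$ to $\mathbb R^{d'}$. Call $\Lambda$ *algebraic* if all points of the image have algebraic coordinates. This does not depend on the basis chosen, since two such bases are then related by an algebraic change of coordinates.

**Theorem 6** *For every finite nonempty $\Lambda\subset\mathbb R^d$, the following holds.*

*(a) If $\Lambda$ is algebraic, there is a constant $c$ such that every constrained transition with $N$ options and loads in $\Lambda$ has a plain expansion of size at most $N^c$. Every MDPIP made of such transitions therefore satisfies a Bellman equation (4) of polynomial size.*

*(b) If $\Lambda$ is not algebraic, then for all large $N$ there is a constrained transition with at most $N$ options and loads in $\Lambda$, all of whose expansions have size at least $2^{N^{1/7}}$.*

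**Proof** The total mass of a transition is fixed, so its constraint prescribes the mean load. Applying an affine bijection to the loads and to this mean leaves $X(m,b)$ unchanged. We may therefore replace $\Lambda$ by its image in $\mathbb R^{d'}$.

For (a), if $d'=0$, replace all loads by $0\in\mathbb R$. The coordinates generate a real number field, and multiplying by a positive integer puts them in its ring of integers. Now apply Theorem 2 and Proposition 1.

For (b), after permuting coordinates, $\Lambda$ contains $0,e_1,\dots,e_{d'}$ and a point $\theta$ with $\theta_1$ transcendental. Apply Theorem 4 with $r=\lceil N^{1/7}\rceil+1$. For large $N$, the resulting transition has at most $N$ options. □

**Example 2** *The loads of Example 1 are algebraic, so that problem has an exact set-valued Bellman equation of polynomial size. Now suppose that each successor state has an attribute in $\{1,2,3\}$, and that the mean of its logarithm is known. The loads normalize to $\{0,1,\log3/\log2\}$, and the last number is transcendental by the Gelfond–Schneider theorem. Part (b) applies, even with disjoint reachable sets of three states each. If the mean of the attribute itself is known, part (a) applies.*

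## 8 Conclusion

The simplified Bellman equation of Trevizan *et al.* [2007] corresponds to the case of a single load. We have shown that, with auxiliary states, it extends at polynomial size to a fixed finite set of loads if and only if that set is algebraic. For integer loads we have also determined the exponent of the coefficient bound, and the order of the exponent of the number of options.

These statements concern exact replacements that are valid for every value function. We have not bounded the time needed to construct an expansion, and the lower bounds do not exclude small approximate ones. The best exponent of $N$ in Theorem 2, and the best replacement for $1/7$ in Theorem 6, remain open.

## References

[Asadi *et al.*, 2026] A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.

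[Chateauneuf and Jaffray, 1989] A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. *Mathematical Social Sciences*, 17, 1989.

[Chatterjee *et al.*, 2024] K. Chatterjee, E. K. Goharshady, M. Karrabi, P. Novotný, and Đ. Žikelić. Solving long-run average reward robust MDPs via stochastic games. In *Proc. of IJCAI*, 2024. arXiv:2312.13912.

[Condon, 1992] A. Condon. The complexity of stochastic games. *Information and Computation*, 96, 1992.

[Dempster, 1967] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38, 1967.

[Erdős, 1945] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

[Frank and Tardos, 1987] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

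[Frougny, 1992] C. Frougny. Representations of numbers and finite automata. *Mathematical Systems Theory*, 25, 1992.

[Givan *et al.*, 2000] R. Givan, S. M. Leach, and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122, 2000.

[Hertrich and Loho, 2024] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

[Hertrich and Stargalla, 2026] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[Jansen *et al.*, 2024] K. Jansen, K. Kahler, L. Pirotton, and M. Tutas. New algorithm for combinatorial $n$-folds and applications. arXiv:2409.04212, 2024.

[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29, 1982.

[Knop *et al.*, 2017] D. Knop, M. Koutecký, and M. Mnich. Combinatorial $n$-fold integer programming and applications. arXiv:1705.08657, 2017.

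[Satia and Lave, 1973] J. K. Satia and R. E. Lave Jr. Markovian decision processes with uncertain transition probabilities. *Operations Research*, 21, 1973.

[Shapley, 1953] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1953.

[Suilen and Pérez, 2026] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[Tao and Vu, 2009] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169, 2009.

[Trevizan *et al.*, 2007] F. W. Trevizan, F. G. Cozman, and L. N. de Barros. Planning under risk and Knightian uncertainty. In *Proc. of IJCAI*, 2007.

[Zhong and Ye, 2026] H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
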